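# Without Restarts, Conflict-Driven Abstract cmodels and clasp Are Incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lierler and Truszczynski described the answer-set solvers cmodels and clasp by one transition system with two orders of priority: clasp looks for unfounded sets before every decision, and cmodels only on complete assignments. They proposed comparing such abstract solvers as proof systems. We carry out this comparison for the conflict-driven versions, which learn one asserting clause per conflict and introduce no atoms during search. Without restarts, neither solver polynomially simulates the other. The main result is a family of inconsistent programs of size $N$ that abstract cmodels can refute in polynomially many steps, while abstract clasp needs $2^{\Omega((\log N/\log\log N)^{4/3})}$ conflicts, whatever choices it makes. The bound survives clause deletion, $N^\delta$ restarts for some fixed $\delta>0$, and an oracle for the classical consequences of the input and the asserting clauses. It also holds for abstract minisat(id), and for DPLL(T) with early pruning over difference logic. With unlimited restarts, abstract clasp is strictly stronger than abstract cmodels.

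## 1 Introduction

A model generator that combines clause learning with a second reasoning engine must decide when to call that engine. It may do so before every decision, or it may wait until the clauses are satisfied. We call these two strategies *eager* and *lazy*. In answer-set programming (ASP) the second engine detects unfounded sets. The solver clasp (Gebser et al. 2007) is eager, and cmodels (Giunchiglia et al. 2006) is lazy. In satisfiability modulo theories (SMT) the eager strategy is known as early pruning (Sebastiani 2007).

Lierler and Truszczynski (2011) isolated this difference. Using transition systems in the style of Nieuwenhuis et al. (2006), they showed that abstract cmodels and abstract clasp search the same graph and differ in the priority of a single rule. They also showed that on total theories of the logic PC(ID), the abstract version of minisat(id) (Mariën et al. 2008) coincides with abstract clasp. They closed by proposing that solvers be compared through the proof systems that their graphs define.

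One would expect the eager strategy to be at least as strong as the lazy one, since it has the same inferences and sees conflicts sooner. In this paper we show that, for conflict-driven solvers without restarts, this expectation is false. A conflict that is found early may depend on many irrelevant decisions, and then so does the clause learned from it. We construct programs on which an eager solver cannot avoid this effect and needs superpolynomially many conflicts. A lazy solver refutes the same programs in polynomially many steps. A simple example separates the strategies in the other direction, so they are incomparable.

The lower bound holds for every choice of decisions, unfounded sets, asserting clauses and backjump levels. It holds even when the classical consequences of the input and of the asserting clauses are available for free. In that setting every unsatisfiable CNF formula has a linear refutation without restarts. Thus the separation does not come from any weakness of propositional clause learning. Its cause is the time at which the second engine is called.

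We first turn the transition systems into proof systems and state the results. We then describe the hard instances and realize them as logic programs, as total PC(ID) theories and as formulas of difference logic. Proofs are in the appendix.

## 2 Preliminaries

**Records and Clauses.** We write $\overline l$ for the dual of a literal $l$. For a clause $C$, $\overline C$ is the set of the duals of its literals. For a set $S$ of literals, $\overline S$ is the clause formed by their duals. A set $S$ *falsifies* $C$ if $\overline C\subseteq S$. We identify assignments with consistent sets of literals. A *record* is a sequence of distinct literals, some of them marked by $\Delta$ as *decisions*. We also treat records as sets.

*Unit propagation* from a consistent set $S$ repeatedly adds a literal $l$ for which an available clause $C\vee l$ has $\overline C$ contained in the current set. It *reaches a conflict* if an available clause becomes falsified. In that case a subclause of $\overline S$ has a resolution derivation whose length is linear in the number of atoms.

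**Logic Programs.** A program is a finite set of rules $a\leftarrow B$. Here $a$ is an atom or $\bot$, and the body $B$ consists of expressions $b$, $\mathit{not}\ b$ and $\mathit{not}\ \mathit{not}\ b$. We read these as the literals $b$, $\neg b$ and $b$, and write $s(B)$ for the resulting set. By $B^{pos}$ we denote the set of atoms that occur in $B$ without $\mathit{not}$.

A set $U$ of atoms is *unfounded* on a consistent set $M$ of literals if, for every rule $a\leftarrow B$ with $a\in U$, either $M$ contains the dual of a literal in $s(B)$ or $B^{pos}\cap U\neq\emptyset$. This property is preserved when $M$ grows. The program $\Pi^o$ extends $\Pi$ by a rule $a\leftarrow\mathit{not}\ \mathit{not}\ a$ for each atom $a$ under consideration that heads no rule.

The CNF formula $\textit{ED-Comp}(\Pi)$ is the completion of $\Pi$, clausified as by Lierler and Truszczynski (2011). It contains the rules of $\Pi$ read as clauses, together with support clauses. Only two cases occur in our examples, and neither introduces new atoms:

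- An atom $a$ with a single body $B$ has the support clauses $\neg a\vee l$ for $l\in s(B)$.
- An atom $a$ whose bodies are single expressions, read as $l_1,\dots,l_k$, has the support clause $\neg a\vee l_1\vee\dots\vee l_k$.

**The Logic PC(ID).** A PC(ID) theory $(F,D)$ consists of a CNF formula $F$ and a program $D$ without constraints, interpreted by the well-founded semantics. It is *total* if the well-founded model is two-valued whenever the atoms not defined by $D$ take their values from a model of $F$. This holds in particular if no defined atom occurs under $\mathit{not}$.

The program $\pi(F,D)$ consists of $D^o$ and the clauses of $F$ written as constraints. For a total theory, abstract minisat(id) on $(F,D)$ and abstract clasp on $\pi(F,D)$ have the same graph and the same priorities (Lierler and Truszczynski 2011, Section 6).

## 3 Conflict-Driven Transition Systems as Proof Systems

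It is convenient to treat unfounded sets and other theories together.

**Definition 1.** An *instance* is a pair $(\Phi,\Lambda)$, where $\Phi$ is a CNF formula and $\Lambda$ is a set of *inferences*. An inference is a pair $(S,l)$ of a consistent set $S$ of literals and a literal $l$, all over the atoms of $\Phi$. The clause $\overline S\vee l$ is its *lemma*.

The instance of a program $\Pi$ has $\Phi=\textit{ED-Comp}(\Pi)$. Its inferences are the pairs $(S,\neg a)$ such that $a$ belongs to a set unfounded on $S$ with respect to $\Pi^o$.

A *state* is *FailState* or a pair $M\|\Gamma$ of a record and a set of clauses, both over the atoms of $\Phi$. The transition rules follow. The first three apply only when $M$ is consistent and $l\notin M$.

$$
\begin{array}{lll}
\textit{Unit Propagate:} & M\|\Gamma\Longrightarrow M\,l\|\Gamma & \text{if } C\vee l\in\Phi\cup\Gamma \text{ and } \overline C\subseteq M\\[2pt]
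\textit{Infer:} & M\|\Gamma\Longrightarrow M\,l\|\Gamma & \text{if } (S,l)\in\Lambda \text{ and } S\subseteq M\\[2pt]
\textit{Decide:} & M\|\Gamma\Longrightarrow M\,l^\Delta\|\Gamma & \text{if } l \text{ is unassigned by } M\\[2pt]
\textit{Backjump:} & P\,l^\Delta Q\|\Gamma\Longrightarrow P\,l'\|\Gamma\cup\{C\vee l'\} & \text{if } P\,l^\Delta Q \text{ is inconsistent, } \overline C\subseteq P,\\
&& l' \text{ is unassigned by } P, \text{ and } C\vee l' \text{ is justified}\\[2pt]
\textit{Fail:} & M\|\Gamma\Longrightarrow \textit{FailState} & \text{if } M \text{ is inconsistent and the empty clause is justified}\\[2pt]
\textit{Restart:} & P\,l^\Delta Q\|\Gamma\Longrightarrow P\|\Gamma &
\end{array}
$$

For a program, *Infer* is the rule *Unfounded* of Lierler and Truszczynski. We call $C\vee l'$ the *asserting clause* of the backjump. A *refutation* is a path from $\emptyset\|\emptyset$ to *FailState*.

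In the original graph the side conditions of backjumping and learning refer to entailment by the whole program. As its authors note, such conditions must be restricted to obtain a proof system. We use two restrictions.

**Definition 2.** On a *standard* path, a clause $C$ is *justified* if unit propagation from $\overline C$ reaches a conflict using $\Phi$, $\Gamma$ and the lemmas of the earlier *Infer* steps.

This is the test of Goldberg and Novikov (2003), and the clauses produced by ordinary conflict analysis pass it. In an inconsistent state the clause that negates all decisions is justified, so *Backjump* or *Fail* applies. Standard refutations of programs, annotated with the inferences and unfounded sets used, can be checked in polynomial time. They form a proof system in the sense of Cook and Reckhow (1979).

Our main lower bound applies to a larger class of paths.

**Definition 3.** At a given point of a path, let $\Theta$ consist of $\Phi$ and all earlier asserting clauses. Call a clause *available* if it is a lemma or a classical consequence of $\Theta$. On a *liberal* path:

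- a clause $C$ is justified if unit propagation from $\overline C$ reaches a conflict using available clauses;
- an additional rule *Learn* may add any available clause to $\Gamma$;
- an additional rule *Forget* may delete any clause from $\Gamma$.

Every standard path is liberal. On a liberal path, an unsatisfiable formula $\Phi$ is refuted at the first conflict. Lemmas may be stored and used for propagation at will, but they affect $\Theta$ only through the one asserting clause of each conflict.

**Definition 4.** A path is *eager* or *lazy* if it respects the corresponding priorities:

$$
\begin{array}{ll}
\text{eager:} & \textit{Backjump},\ \textit{Fail}\ \gg\ \textit{Unit Propagate}\ \gg\ \textit{Infer}\ \gg\ \textit{Decide},\\
\text{lazy:} & \textit{Backjump},\ \textit{Fail}\ \gg\ \textit{Unit Propagate}\ \gg\ \textit{Decide}\ \gg\ \textit{Infer}.
\end{array}
$$

The remaining rules, when permitted, may be used at any time.

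These are the priorities of abstract clasp and abstract cmodels, respectively. For instance, consider the program

$$a\leftarrow b\qquad b\leftarrow a\qquad \leftarrow\mathit{not}\ a\qquad x\leftarrow \mathit{not}\ \mathit{not}\ x.$$

An eager path propagates $a$ and $b$, infers $\neg a$ from the unfounded set $\{a,b\}$, and fails. A lazy path must decide $x$ or $\neg x$ before it can make this inference.

With unlimited restarts, the strength of eager standard paths follows from known arguments (Pipatsrisawat and Darwiche 2011; Atserias et al. 2011; Robere et al. 2018).

**Proposition 1.** *Let $(\Phi,\Lambda)$ be an instance with $n$ atoms.*

*(a) A standard refutation of length $s$ yields a resolution refutation of length $O(ns)$ from $\Phi$ and the lemmas of its Infer steps.*

*(b) A resolution refutation of length $s$ from $\Phi$ and lemmas yields an eager standard refutation, with restarts, of length $O(n^5s)$. It restarts only in consistent states where neither Unit Propagate nor Infer applies, and each restart removes all decisions.*

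## 4 Abstract cmodels versus Abstract clasp

The following theorem is the main result of the paper.

**Theorem 1.** *There are a constant $\delta>0$ and an infinite family of programs without answer sets such that each program in the family, of size $N$, has these properties:*

*(a) it has a lazy standard refutation of length $N^{O(1)}$ without restarts;*

*(b) it has an eager standard refutation of length $N^{O(1)}$ with restarts;*

*(c) every eager liberal refutation with at most $N^\delta$ restarts has*
$$2^{\Omega\left((\log N/\log\log N)^{4/3}\right)}$$
*backjumps.*

*The programs have the form $\pi(F,D)$ for total PC(ID) theories $(F,D)$, so (b) and (c) apply to abstract minisat(id) as well.*

The separation in the other direction is elementary.

**Proposition 2.** *There are programs of size $O(k^3)$ that have eager standard refutations of constant length without restarts, while every lazy standard refutation, with or without restarts, has length $2^{\Omega(k)}$.*

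Together with Proposition 1, these results settle the comparison for standard refutations.

**Corollary 1.** *Regard abstract cmodels and abstract clasp as the proof systems of lazy and eager standard refutations.*

*(a) Without restarts, neither system polynomially simulates the other.*

*(b) With unlimited restarts, abstract clasp polynomially simulates abstract cmodels, and the converse fails.*

**Remark 1.** If the intervals between restarts grow geometrically, a path with $T$ conflicts has $O(\log T)$ restarts. The bound of Theorem 1(c) therefore holds under every such policy.

The effect is not specific to unfounded sets. Consider CNF formulas whose atoms are Boolean variables and inequalities $u<v$ between integer variables, a fragment of difference logic. Call $\Lambda$ a *theory solver* for such a formula if it meets two conditions:

- All its lemmas are valid over the integers.
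- It contains $(S,\overline l)$ whenever $l\in S$ and the consistent set $S$ of literals has no integer solution.

It may contain any further valid inferences, such as those of theory propagation.

**Theorem 2.** *There is an infinite family of unsatisfiable formulas of difference logic for which statements (a)–(c) of Theorem 1 hold with every theory solver.*

## 5 The Hard Instances

We first define a satisfiable formula and a notion of a heavy assignment. The second engine will reject exactly the heavy assignments.

**The Formula.** Let $t$ be a sufficiently large integer and let
$$m=t^{8t^3}.$$
A *block* is a set of $t$ atoms, and all blocks below are disjoint. An assignment to all atoms of a block is *odd* or *even* according to the number of true atoms.

There are *selector blocks* $Z_0,\dots,Z_m$ and *components* $1,\dots,m$. Each component has $t^2$ *groups*, and each group has $t^2$ *pools*. A pool consists of $2^t$ *data blocks* and one further block, its *pointer*. The value of the pointer *addresses* one data block of the pool. Thus the pointers of a group address $t^2$ of its data blocks.

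The formula $G_0$ expresses three conditions:

1. $Z_0$ is even.
2. $Z_m$ is odd.
3. For each $i$ and each group of component $i$: if $Z_{i-1}$ is even and $Z_i$ is odd, then some addressed data block of the group is odd.

It has one clause for each way of violating a condition. A violation of condition 3 assigns the two selector blocks, the pointers of the group and the addressed blocks. Hence $G_0$ has size $m\,2^{O(t^3)}$.

A *core* of a component consists of an odd assignment to one data block in each of its groups. There are $m\,2^{O(t^3)}$ cores. For a core $\kappa$ we call $\overline\kappa$ a *core clause*. Every model of $G_0$ contains a core, and this fact has a short proof.

**Proposition 3.** *The formula $G_0$ together with the core clauses has a resolution refutation of length $m\,2^{O(t^3)}$.*

Apply Proposition 1(b) to this refutation, with $\Lambda=\emptyset$, and fix the resulting path $\rho$. Let $J$ be the length of $\rho$ plus the number of cores. The formula $G$ extends $G_0$ by the clauses
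$$\neg g\vee y_j\vee z_j,\qquad \neg g\vee y_j\vee\neg z_j\qquad(1\le j\le J)\tag{1}$$
over new atoms. These clauses let a solver imitate restarts by backjumps, an idea due to Beame and Sabharwal (2014). The size of $G$ is $m^{\Theta(1)}$. We write $X$ for its set of atoms.

**Heavy Assignments.** Let $S$ be a consistent set of literals over $X$. Let $\mathit{odd}(S)$ be the number of groups in which $S$ contains an odd assignment to some data block, and define
$$\mathit{wt}(S)=|S|+t^2\cdot\mathit{odd}(S).$$
We call $S$ *heavy* if $\mathit{wt}(S)\ge t^4$, and *light* otherwise. For instance, a core is heavy although it has only $t^3$ literals. Half of a core together with $t^4/2$ other literals is heavy too. Adding one literal increases the weight by at most $t^2+1$.

**Definition 5.** Let the atoms of $\Phi$ be partitioned into $X$, a set $A$ of *fixed atoms* and a set of *copies*, where each copy $c$ has an associated literal $\hat c$ over $X$. For a consistent set $S$ of literals over $X$, put
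$$S^*=S\cup A\cup\{c\mid \hat c\in S\}\cup\{\neg c\mid \overline{\hat c}\in S\}.$$
The instance $(\Phi,\Lambda)$ *implements* $G$ if the following conditions hold.

(i) $\Phi$ consists of $G$, the unit clauses $a$ for $a\in A$, the two clauses of $c\leftrightarrow\hat c$ for each copy $c$, and possibly other clauses, each of which is a tautology or contains an unnegated fixed atom.

(ii) For every consistent $S$ over $X$, the set $S^*$ falsifies some lemma if and only if $S$ is heavy.

**Proposition 4.** *Let $t$ be sufficiently large, and let an instance with $n$ atoms implement $G$.*

*(a) It has a lazy standard refutation of length $n^{O(1)}$ without restarts.*

*(b) It has an eager standard refutation of length $n^{O(1)}$ with restarts.*

*(c) Every eager liberal refutation with at most $\sqrt m$ restarts has at least $2^{t^4/2}-1$ backjumps.*

The intuition is as follows. A lazy solver can assign a whole core and then learn its core clause. An eager solver is stopped as soon as its record is heavy. If the record holds many unrelated literals, this happens before the core is complete, and the lemma has to mention most of them.

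Without restarts, at most $2^d$ backjumps return to records with $d$ literals over $X$. A lemma with about $d$ literals excludes about a $2^{-d}$ fraction of the relevant assignments. These factors cancel, so the total progress falls far short of what $m$ components require. The pools prevent the solver from escaping this argument by learning clauses that complete many odd blocks in one round of propagation.

**A Network for Heaviness.** List the atoms of $X$ and the groups as items $1,\dots,k$. Take nodes $(j,w)$ with $0\le j\le k$ and $0\le w\le t^4$. From each node $(j-1,w)$ draw:

- an unlabeled edge to $(j,w)$;
- if item $j$ is an atom $x$, two edges labeled $x$ and $\neg x$ to $(j,\min(w+1,t^4))$;
- if item $j$ is a group, a separate path to $(j,\min(w+t^2,t^4))$ for each odd assignment to one of its data blocks, labeled by the $t$ literals of that assignment.

The network is acyclic and has size $m^{O(1)}$. A consistent set $S$ is heavy exactly when some path from the *source* $(0,0)$ to the *sink* $(k,t^4)$ has all its labels in $S$. Consequently, heaviness is also computed by a circuit of size $m^{O(1)}$ with binary AND and OR gates, whose input gates test conditions $l\in S$.

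**The Program.** Introduce an atom $q_\gamma$ for each gate $\gamma$ of this circuit, and let $o$ be the output gate. The program $D$ has these rules:

| Gate $\gamma$ | Rules |
|---|---|
| input testing $x\in S$ | $q_\gamma\leftarrow \mathit{not}\ x$ and $q_\gamma\leftarrow q_o$ |
| input testing $\neg x\in S$ | $q_\gamma\leftarrow \mathit{not}\ \mathit{not}\ x$ and $q_\gamma\leftarrow q_o$ |
| $\gamma_1\wedge\gamma_2$ | $q_\gamma\leftarrow q_{\gamma_1}$ and $q_\gamma\leftarrow q_{\gamma_2}$ |
| $\gamma_1\vee\gamma_2$ | $q_\gamma\leftarrow q_{\gamma_1},q_{\gamma_2}$ |

Let $F$ consist of $G$ and the unit clauses $q_\gamma$. No defined atom occurs under $\mathit{not}$, so the theory $(F,D)$ is total.

**The Formula of Difference Logic.** Introduce an integer variable $v_u$ for each node $u$ of the network, and $v_\varepsilon$ for each labeled edge $\varepsilon$. The fixed atoms are:

- $v_u<v_{u'}$ for each unlabeled edge from $u$ to $u'$;
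- $v_u<v_\varepsilon$ for each labeled edge $\varepsilon$ leaving $u$;
- $v_{\mathit{sink}}<v_{\mathit{source}}$.

For each labeled edge $\varepsilon$ entering $u'$, the atom $v_\varepsilon<v_{u'}$ is a copy of the label of $\varepsilon$. The formula $\Psi$ consists of $G$, the unit clauses for the fixed atoms, and the equivalences for the copies.

**Proposition 5.** *The instance of the program $\pi(F,D)$ implements $G$. So does $(\Psi,\Lambda)$, for every theory solver $\Lambda$.*

Theorems 1 and 2 follow from Propositions 4 and 5. Indeed, both constructions have size $N=m^{\Theta(1)}$. Hence $\sqrt m\ge N^\delta$ for a constant $\delta>0$. Moreover, $\log N=\Theta(t^3\log t)$, which gives $t^4=\Theta((\log N/\log\log N)^{4/3})$.

## 6 Related Work and Discussion

Gebser and Schaub (2006) and Anger et al. (2006) separated ASP solvers without learning according to whether they branch on atoms, on bodies, or on both. Giunchiglia et al. (2008) compared smodels, dlv and cmodels through their pseudocode. The solvers that we compare have the same atoms, the same inferences and the same learning mechanism. The formulation in which they differ only in one priority is that of Lierler and Truszczynski (2011).

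Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011) related clause learning with restarts to resolution, and Robere et al. (2018) extended this relation to SMT. Proposition 1 is their argument in our notation. Theorem 2 shows that the SMT simulation, with early pruning, fails when restarts are rare.

The role of restarts for CNF formulas is a different question, studied among others by Bonet et al. (2014) and Li et al. (2020). The separations of Li et al. concern random value selection, VSIDS branching, or a fixed weak learning scheme. We make no claim about CNF formulas, which are trivial for liberal paths. For quantified Boolean formulas, Beyersdorff and Böhm (2021) showed that changing the decision and propagation policies of a learning solver can produce incomparable proof systems.

Several of our ingredients are familiar. Lifschitz and Razborov (2006) used the ability of positive recursion to express circuit evaluation. The order on records in Lemma 1 is a form of the usual termination order for DPLL systems (Nieuwenhuis et al. 2006). Parity blocks are a standard tool of proof complexity. The new elements are the weight threshold, which forces lemmas to mention irrelevant literals, and the counting argument that exploits it.

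The results have limits:

- The gap in Theorem 1 is superpolynomial, and we have not proved an exponential one.
- The short refutations rely on suitable choices, which a particular heuristic need not make.
- The lower bound does not cover solvers that add atoms during search, learn many asserting clauses from one conflict, or apply unrestricted classical reasoning to stored lemmas.

## 7 Conclusions

We compared the two orders of priority that distinguish abstract cmodels from abstract clasp and minisat(id), for solvers that learn one asserting clause per conflict. With unlimited restarts the eager order is strictly stronger. Without restarts the two orders are incomparable, and the eager one can be superpolynomially slower even when classical reasoning about the input and the asserting clauses is free. The same slowdown occurs for early pruning in difference logic. The worst-case value of calling a propagator early therefore depends on the restart policy.

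## Appendix: Proofs

### A.1 Proof of Proposition 1

(a) Consider the asserting clauses in order, followed by the final empty clause. The unit propagation that justifies each of them gives a derivation of a subclause in $O(n)$ resolution steps. Replacing earlier clauses by subclauses preserves this property.

(b) For a set $S$ of literals, let $cl(S)$ be its closure under the inferences of $\Lambda$ and under unit propagation with $\Phi\cup\Gamma$. If this closure is inconsistent, let $cl(S)$ be the set of all literals, written $\bot$. The operator is monotone in $S$ and in $\Gamma$.

Call a state *stable* if its record is consistent and neither *Unit Propagate* nor *Infer* applies. On a standard path, each non-decision literal follows from the preceding literals by a clause or an inference. Hence a stable record is the closure of its decisions. From any state we can reach a stable state or *FailState* in $O(n^2)$ steps without deciding, because each backjump removes a decision. We call this *settling*. Begin by settling the initial state, and stop whenever *FailState* is reached.

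Call a clause $C$ *absorbed* if $l\in cl(\overline{C\setminus\{l\}})$ for every $l\in C$. Suppose that $C=l_1\vee\dots\vee l_k$ is nonempty, is not a tautology, and satisfies $cl(\overline C)=\bot$. We show how to make it absorbed.

Put $S_j=\{\overline{l_1},\dots,\overline{l_j}\}$ and assume $l_k\notin cl(S_{k-1})$. Then $cl(S_{k-1})\ne\bot$. Since $cl(S_k)=\bot$, the literal $l_k$ is unassigned by $cl(S_{k-1})$.

From a stable state without decisions, decide $\overline{l_1},\dots,\overline{l_k}$ in turn. Skip literals already present, and propagate after each decision. The successive stable records are the sets $cl(S_j)$ with $j<k$, and the last decision leads to an inconsistent record. Any backjump now adds a clause that enlarges one of these closures. Settle, remove any remaining decisions by a restart, and settle again.

This round takes $O(n^2)$ steps and increases $\sum_{j<k}|cl(S_j)|$, which is at most $2n^2$. After at most $2n^2$ rounds we have $l_k\in cl(S_{k-1})$. Doing this with each literal of $C$ in the last position makes $C$ absorbed in $O(n^5)$ steps.

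We may assume that the resolution refutation has no tautologies. Each clause $C$ of $\Phi$ and each lemma $C$ satisfies $cl(\overline C)=\bot$. So does a resolvent of two absorbed clauses. We can therefore absorb the clauses of the refutation in order. For the empty clause we would obtain $cl(\emptyset)=\bot$ in a stable state, which is impossible. Hence the path has reached *FailState* by then. ∎

### A.2 Proof of Proposition 2

Let $H_k$ be the pigeonhole formula for $k+1$ pigeons and $k\ge2$ holes. Every resolution refutation of $H_k$ has length $2^{\Omega(k)}$ (Haken 1985). Extend $\pi(H_k,\emptyset)$ by the rules $a\leftarrow b$, $b\leftarrow a$ and $\leftarrow\mathit{not}\ a$, where $a$ and $b$ are new. An eager path adds $a$, $b$ and $\neg a$, and then fails.

A lazy path applies *Infer* only to a complete consistent record that is closed under unit propagation. Such a record would be a model of $H_k$, so *Infer* is never applied. By Proposition 1(a), a lazy standard refutation of length $s$ gives a resolution refutation of the completion of length $O(k^2s)$. Setting $a$ and $b$ to true gives a refutation of $H_k$. ∎

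### A.3 Proof of Proposition 3

Say that a consistent set $S$ is *refuted* once a subclause of $\overline S$ is given or derived. Suppose a decision tree with $s$ leaves extends $S$ at each leaf to a refuted set. Then $S$ can be refuted in fewer than $s$ resolution steps.

Fix $i$, and fix an assignment $\sigma$ that makes $Z_{i-1}$ even and $Z_i$ odd. A *$j$-core* consists of an odd assignment to one data block in each of the first $j$ groups of component $i$. We refute $\sigma\cup\kappa$ for every $j$-core $\kappa$, by downward induction on $j$.

For $j=t^2$ the core clauses suffice. For smaller $j$, query the pointers of group $j+1$ and then the addressed blocks. This tree has $2^{2t^3}$ leaves. Each leaf either falsifies a clause of condition 3 or extends $\kappa$ to a $(j+1)$-core. There are $2^{O(t^3)}$ partial cores, so $\sigma$ is refuted in $2^{O(t^3)}$ steps.

Do this for all $i$ and $\sigma$. The odd assignments to $Z_0$ are refuted by condition 1. Once the odd assignments to $Z_{i-1}$ are refuted, querying $Z_{i-1}$ refutes each odd assignment to $Z_i$. Finally, querying $Z_m$ and using condition 2 refutes $\emptyset$. ∎

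### A.4 Proof of Proposition 4(a) and (b)

(b) Each core $\kappa$ is heavy. Unit propagation from $\kappa$ with $\Phi$ yields $\kappa^*$, which falsifies a lemma. Hence a subclause of $\overline\kappa$ is derivable from $\Phi$ and that lemma in $O(n)$ steps. Since $n\ge m$, Propositions 3 and 1(b) give the claim.

(a) Propagate the fixed atoms and decide $g$. This decision will never be removed. Before each later decision we propagate the copies of all assigned literals, and we do not mention these steps again. The additional clauses allowed by Definition 5(i) never propagate anything.

Suppose the record is consistent, is closed under unit propagation and has at least two decisions. A *reset* takes an unused index $j$, decides $\neg y_j$, and propagates $z_j$ and $\neg z_j$ by (1). It then backjumps, with the asserting clause $\neg g\vee y_j$, to the prefix that precedes the second decision. The literal $y_j$ stays on the record from then on. Whenever we perform a reset, the atoms with unused indices will be unassigned.

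*Stage 1: learning the core clauses.* Suppose no atom of $G_0$ is assigned, and let $\kappa$ be a core not yet treated. Decide the literals of $\kappa$ one by one. No atom of $G_0$ is propagated meanwhile, for two reasons. Each clause of $G_0$ has at least two unassigned selector literals. Each other core has at least two literals outside $\kappa$, because it uses a different block or a different odd assignment to the same block.

Choose a complete assignment $\alpha\supseteq\kappa$ to $X$ as follows, where $i$ is the component of $\kappa$:

- $Z_j$ is even for $j<i$ and odd for $j\ge i$;
- the blocks of $\kappa$ are addressed, and all other data blocks are even;
- $g$ and all $y_j$ are true.

Then $\alpha$ is a model of $G$ and contains no core other than $\kappa$. So $\alpha^*$ is a model of $\Phi\cup\Gamma$ that extends the record. By deciding literals of $\alpha^*$ and propagating, we reach the complete record $\alpha^*$.

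The lazy priorities now permit *Infer*. Apply it with a lemma falsified by $\kappa^*$. The record becomes inconsistent and $\overline\kappa$ is justified. Backjump with this asserting clause, replacing the last decision of $\kappa$ by its dual.

The atoms of $G_0$ now carry the assignment $\sigma$ obtained from $\kappa$ by flipping one literal. A core with at most one literal outside $\sigma$ uses the same blocks as $\sigma$. It differs from $\sigma$, which has an even block, so its core clause is satisfied. Hence no further atom of $G_0$ is propagated. Perform a reset and proceed to the next core.

*Stage 2: replaying $\rho$.* All core clauses are now in $\Gamma$, and no atom of $G_0$ is assigned. Copy the steps of $\rho$, replacing each restart by a reset. On the atoms of $G_0$ the record is always that of $\rho$. The clauses (1) are satisfied for used indices and have two unassigned literals for unused ones. Thus each copied decision respects the lazy priorities, and each copied justification remains valid. The path ends in *FailState*.

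At most $J$ resets are used. Each core and each step of $\rho$ costs $O(n)$ steps, and $J\le n$. ∎

### A.5 Proof of Proposition 4(c)

We first extract a combinatorial object from a refutation, and then bound its length.

A *trace of length $T$* is a sequence of triples $(P_e,S_e,\tau_e)$, $1\le e\le T$, of consistent sets of literals over $X$ with the following properties:

(T1) $P_e$ is light and $|S_e\setminus P_e|\le1$ for all $e$, and $S_T=\emptyset$.

(T2) $|\tau_e|\le t^4$ and $\mathit{wt}(\tau_e)\ge t^4-t^2-1$.

(T3) Every model of $G$ that contains $S_e$ and contains none of $S_1,\dots,S_{e-1}$ also contains $\tau_e$.

(T4) $\sum_e 2^{-|P_e|}\le 3t^4\sqrt m$.

**Lemma 1.** *Suppose an instance that implements $G$ has an eager liberal refutation with $T-1$ backjumps and at most $\sqrt m$ restarts. Then there is a trace of length $T$.*

*Proof.* The *image* of a literal over $X$ is that literal. For a copy $c$, the images of $c$ and $\neg c$ are $\hat c$ and its dual. In taking the image of a set we omit the fixed atoms.

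*Property (T1).* Let the $e$th backjump return to the prefix $P$ with asserting clause $C\vee l'$. The decision that follows $P$ was made when the record was exactly $P$. Since the path is eager, $P$ is consistent, is closed under unit propagation with $\Phi$, and falsifies no lemma. By Definition 5, $P=P_e^*$ for a light set $P_e$.

Let $S_e$ be the image of $\overline C\cup\{\overline{l'}\}$. We have $\overline C\subseteq P$, and $l'$ is unassigned by $P$. So $S_e$ is consistent and has one literal outside $P_e$. A complete assignment $\alpha$ to $X$ contains $S_e$ exactly when $\alpha^*$ falsifies the asserting clause. For the final *Fail* step, whose clause is empty, put $P_T=S_T=\emptyset$.

*Properties (T2) and (T3).* Fix the unit propagation that justifies the $e$th clause. Let $\alpha$ be any model of $G$ that contains $S_e$ and none of $S_1,\dots,S_{e-1}$. Then $\alpha^*$ satisfies $\Theta$ and all its consequences, and it contains the literals from which the propagation starts.

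Call a lemma *idle* if $\alpha_0^*$ satisfies it for every complete assignment $\alpha_0$ to $X$. Suppose the propagation, including its final conflict, uses only idle lemmas and consequences of $\Theta$. Then no such $\alpha$ exists, and any consistent set of $t^4$ literals can serve as $\tau_e$.

Otherwise let $L$ be the first lemma used that is not idle, and let $H$ be the image of $\overline L$. Since $\overline L\subseteq\alpha_0^*$ for some $\alpha_0$, the set $H$ is consistent and $\overline L\subseteq H^*$. By Definition 5(ii), $H$ is heavy.

When $L$ is used, all but at most one of the literals in $\overline L$ have been derived, and every derived literal belongs to $\alpha^*$. Remove from $H$ the image of the exceptional literal, if there is one. The remaining set does not depend on $\alpha$, is contained in every such $\alpha$, and has weight at least $t^4-t^2-1$. Let $\tau_e$ be this set, or a subset of $t^4$ literals if it is larger.

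*Property (T4).* Associate a binary word with each record as follows. Scan the record, skipping literals on fixed atoms. Whenever the image of a literal involves an atom of $X$ not met before, write $0$ if the literal is a decision and $1$ otherwise. Every decision writes a letter, because the record before it has the form $S^*$.

The rules *Unit Propagate*, *Infer*, *Decide*, *Learn* and *Forget* preserve or extend the word. The $e$th backjump changes a word $u0v$ to $u1$, where $|u|=|P_e|<t^4$. Between restarts, therefore, the word never decreases in the lexicographic order in which a prefix precedes its extensions. Once it has been $u1$, it cannot again have the form $u0v'$.

So the backjumps between two restarts have distinct words $u$. At most $2^d$ of them have $|P_e|=d$, and together they contribute at most $t^4$ to the sum. The whole sum is at most $(\sqrt m+1)t^4+1\le3t^4\sqrt m$. ∎

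**Lemma 2.** *For sufficiently large $t$, every trace has length at least $2^{t^4/2}$.*

*Proof.* Fix a trace of length $T<2^{t^4/2}$. We define a random family of models of $G$ and three events. We show that one of the events always occurs, and then that each has probability tending to $0$.

*Step 1: the random family.* Choose $i\in\{1,\dots,m\}$ uniformly. Then choose a complete assignment $\beta$ to $X$ uniformly subject to these conditions:

- $Z_j$ is even for $j<i$ and odd for $j\ge i$;
- every data block is even;
- $g$ is false.

Call a data block *live* if it belongs to component $i$ and is addressed under $\beta$. Each group of component $i$ has $t^2$ live blocks.

Let $\mathcal F$ consist of the complete assignments $\alpha$ that agree with $\beta$ outside the live blocks and satisfy the following in each group of component $i$: on exactly one live block $\alpha$ is at Hamming distance $1$ from $\beta$, and on every other live block it is at distance $0$ or $2$.

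The family $\mathcal F$ is nonempty. The odd data blocks of a member are exactly its blocks at distance $1$. All members are models of $G$.

*Step 2: the events.* A set of literals *touches* a block if it assigns an atom of that block. Say that $\beta$ is *close* to a set $\tau$ if it contradicts at most $2t^3$ literals of $\tau$. The events are:

$E_1$: for some $e$, one of $S_e$ and $\tau_e$ touches at least $t^3$ live blocks.

$E_2$: for some $e$, we have $\mathit{odd}(\tau_e)=0$ and $\beta$ is close to $\tau_e$.

$E_3$: for some $e$, we have $\mathit{odd}(\tau_e)\ge1$, all odd data blocks of $\tau_e$ lie in component $i$, $|\tau_e|\ge|P_e|-2t^3$, and $\beta$ is close to $\tau_e$.

*Step 3: one of the events occurs.* Suppose $E_1$ does not occur. Let $e$ be the least index such that some member of $\mathcal F$ contains $S_e$. It exists because $S_T=\emptyset$. By (T3) and the minimality of $e$,
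$$\text{every member of }\mathcal F\text{ that contains }S_e\text{ contains }\tau_e.\tag{2}$$

Fix such a member $\alpha$. It differs from $\beta$ only on live blocks, and on at most two atoms of each. Since $\tau_e\subseteq\alpha$ touches fewer than $t^3$ live blocks, $\beta$ is close to $\tau_e$. Also, all odd data blocks of $\tau_e$ are live, so they lie in component $i$.

Consider a group that is counted in $\mathit{odd}(\tau_e)$ but not in $\mathit{odd}(S_e)$. Let $b$ be its block that is odd in $\alpha$. Then $\tau_e$ assigns all of $b$, while $S_e$ leaves some atom $x\in b$ unassigned.

We claim that $S_e$ touches every other live block of this group. Suppose it does not touch the live block $b'\neq b$. Change $\alpha$ by flipping $x$ and by giving $b'$ an assignment at distance $1$ from $\beta$. The block $b$ is now at distance $0$ or $2$, so the new assignment belongs to $\mathcal F$. It contains $S_e$ and disagrees with $\tau_e$ on $x$, contrary to (2). This proves the claim.

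Each such group therefore accounts for at least $t^2-1$ live blocks touched by $S_e$. Since $(t+1)(t^2-1)\ge t^3$, there are at most $t$ such groups. With (T1) we obtain
$$\mathit{odd}(\tau_e)\le \mathit{odd}(S_e)+t\le \mathit{odd}(P_e)+t+1.$$
Using (T2) and the lightness of $P_e$,
$$|\tau_e|=\mathit{wt}(\tau_e)-t^2\mathit{odd}(\tau_e)\ \ge\ \bigl(t^4-1-t^2\mathit{odd}(P_e)\bigr)-t^3-2t^2\ \ge\ |P_e|-2t^3.$$
Thus $E_2$ or $E_3$ occurs.

*Step 4: the probability of $E_1$.* Each of the sets $S_e$ and $\tau_e$ has at most $t^4$ literals, so it touches at most $t^4$ data blocks. Given $i$, the pointers are independent and uniform. Hence any $t^3$ distinct data blocks are all live with probability at most $(2^{-t})^{t^3}$. Using $\binom ak\le(3a/k)^k$,
$$\Pr[E_1]\le 2T\binom{t^4}{t^3}2^{-t^4}\le 2\,(3t)^{t^3}\,2^{-t^4/2}=o(1).$$

*Step 5: the probability of closeness.* Condition on $i$, and let $\sigma$ be a consistent set of at most $t^4$ literals. The blocks of $\beta$ and the remaining atoms are independent, and $\beta$ is uniform on every proper subset of a block. Compared with the uniform distribution, the probability of $\sigma$ gains a factor of at most $2$ for each fully assigned block, and at most $2$ for $g$. There are at most $t^3$ fully assigned blocks, so
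$$\Pr[\sigma\subseteq\beta\mid i]\le 2^{-|\sigma|+t^3+1}.$$

If $\beta$ is close to $\tau_e$, it contains a set obtained from $\tau_e$ by flipping at most $2t^3$ literals. The number of these sets is at most $\sum_{j\le2t^3}\binom{t^4}{j}\le(3t/2)^{2t^3}$. For large $t$ it follows that
$$\Pr[\beta\text{ is close to }\tau_e\mid i]\le t^{3t^3}\,2^{-|\tau_e|}.\tag{3}$$

*Step 6: the probabilities of $E_2$ and $E_3$.* If $\mathit{odd}(\tau_e)=0$, then $|\tau_e|\ge t^4-t^2-1$ by (T2). By (3),
$$\Pr[E_2]\le T\,t^{3t^3}\,2^{-t^4+t^2+1}=o(1).$$

An index $e$ can witness $E_3$ for at most one value of $i$, and only if $|\tau_e|\ge|P_e|-2t^3$. By (3), (T4) and $\sqrt m=t^{4t^3}$,
$$\Pr[E_3]\le\frac1m\sum_e t^{3t^3}\,2^{2t^3-|P_e|}\le\frac{3t^4\,t^{3t^3}\,4^{t^3}}{\sqrt m}=3t^4\left(\frac4t\right)^{t^3}=o(1).$$

For large $t$ the three probabilities sum to less than $1$, which contradicts Step 3. ∎

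Proposition 4(c) follows from Lemmas 1 and 2. ∎

### A.6 Proof of Proposition 5

*The program.* Let $A$ be the set of the atoms $q_\gamma$. There are no copies. In the completion of $\pi(F,D)$, the constraints give the clauses of $F$, and the rules $x\leftarrow\mathit{not}\ \mathit{not}\ x$ give only tautologies. Each rule of $D$, and each support clause of a gate atom, contains an unnegated atom of $A$. So condition (i) holds.

The set $S^*=S\cup A$ falsifies a lemma exactly when some atom true in $S^*$ belongs to a set $U$ unfounded on $S^*$. Suppose this is the case. A true atom $x\in X$ cannot belong to $U$, because of its rule $x\leftarrow\mathit{not}\ \mathit{not}\ x$. Hence $U$ contains a gate atom.

No body made of gate atoms is contradicted by $S^*$. So for every $q_\gamma\in U$:

- if $\gamma$ is an AND gate, the atoms of both its arguments are in $U$;
- if $\gamma$ is an OR gate, the atom of at least one argument is in $U$;
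- if $\gamma$ is an input gate, the literal it tests is in $S$, and $q_o\in U$.

By induction on the circuit, every gate whose atom is in $U$ is true on $S$. Descending from any such gate we reach an input gate whose atom is in $U$, so $q_o\in U$. Thus $S$ is heavy.

Conversely, if $S$ is heavy, the atoms of the gates true on $S$ include $q_o$ and satisfy the three conditions above. They therefore form a set unfounded on $S^*$. This proves (ii).

*The formula of difference logic.* Condition (i) holds by construction. For any theory solver, $S^*$ falsifies a lemma exactly when $S^*$ has no integer solution.

Draw an arc from $v$ to $v'$ whenever $S^*$ asserts $v<v'$ or $v\le v'$. If the label of an edge $\varepsilon$ is not in $S$, then $v_\varepsilon$ has no outgoing arc and lies on no cycle. In particular, the arcs that come from negated copies lie on no cycle.

Since the network is acyclic, every cycle consists of the arc from the sink to the source and a source-to-sink path whose labels are in $S$. Such a cycle exists exactly when $S$ is heavy, and all its inequalities are strict. If there is no cycle, a topological order gives an integer solution. This proves (ii). ∎
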